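# Exact Bounds for Breakdown Points

Claude

*Autonomous unpublished manuscript*

**Abstract** The group bound of Davies and Gather (2005) and Müller (2013) for the finite sample breakdown point is replaced by a bound that uses several transformations at a time. The new bound is exact at every sample if the group acts on the parameter by affine maps of a Euclidean space or by similarities of a Hadamard space. In the second case, a single estimator is optimal at all samples. For multivariate regression with full scatter and translation equivariance, the exact value at an arbitrary sample is characterized by an identifiability condition. It is calculated in closed form for every design of full rank, every linear aspect and almost all responses. An example shows that in this model there need not be an estimator which is optimal at all samples.

## 1 Introduction

How many observations of a given sample $Z$ can be replaced before every equivariant estimator breaks down? Theorem 1 of Müller (2013), which builds on Davies and Gather (2005), bounds the breakdown point at a sample of size $N$ by

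$$\frac1N\left\lfloor\frac{N-\Delta(Z)+1}{2}\right\rfloor. \tag{1}$$

Here $\Delta(Z)$ is the largest number of observations fixed by a transformation whose powers move all parameters arbitrarily far. This paper determines the number which should stand in place of (1).

The bound is known to be attained in special models. For univariate scale, the modified median absolute deviation of Davies and Gather (2005) attains it. For univariate regression, trimmed estimators attain it if the trimming is tuned to the uncontaminated design (Müller 1995, Mili and Coakley 1996), and certain M-estimators do so if the design cannot be contaminated (Mizera and Müller 1999). Müller (2013) treats $p>1$ responses, but gives up scatter equivariance.

With scatter equivariance, the breakdown points of known estimators are governed by the number of observations in a hyperplane, see Agulló et al. (2008). For location and data in general position, the usual value is $\lfloor (N-p+1)/2\rfloor/N$, and Zuo (2003) gives $\lfloor (N-p+2)/2\rfloor/N$. Rousseeuw (2005) surveys the gap between these values and (1), and explains that the higher value in Zuo (2004) refers to a weaker notion of breakdown. Davies and Gather (2002; 2005, Section 5.1) give some samples at which $1/2$ is attainable and others at which only $1/(p+1)$ is.

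After the definitions in Section 2, the new upper bound is derived in Section 3. It is evaluated for multivariate regression in Section 4, which contains the main work. Section 5 gives matching lower bounds for two general classes of groups, and Section 6 applies them. For $r$ regressors, $p$ responses, $N\ge r+p$ and a design of full rank with nonidentifiability parameter $\mathcal N$, the highest breakdown point turns out to be

$$\frac1N\min_{1\le k\le p}\left\lceil\frac{k(N-r-p)+\lceil (r+p-\mathcal N)/k\rceil}{k+1}\right\rceil$$

for almost all responses. The term $k=1$ is Müller's bound. The estimator attaining this value is constructed for the given sample, and such a dependence cannot be avoided in general. By contrast, for scatter matrices, univariate regression and all other actions by similarities of a Hadamard space, one estimator without tuning constants is optimal everywhere. Efficiency and computation are not studied here.

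## 2 Definitions

Let a group $\mathcal G$ act on the sample space $\mathcal Z$, and by maps $h_g$ on a parameter space $\Theta$ with pseudometric $d$. Put $[N]=\{1,\dots,N\}$. For $Z=(z_1,\dots,z_N)$, let $gZ=(g(z_1),\dots,g(z_N))$, let $Z_S$ be the subsample with indices in $S$, and let $\mathcal Z_M(Z)$ be the set of samples differing from $Z$ in at most $M$ places.

At degenerate samples, equivariance may leave no possible estimate. Hence an additional value $\infty$ with $h_g(\infty)=\infty$ is allowed, and it counts as breakdown. An estimator $\hat\theta:\mathcal Z^N\to\Theta\cup\{\infty\}$ is *equivariant* if $\hat\theta(gZ)=h_g(\hat\theta(Z))$ for all $g$ and $Z$. As in Müller (2013), nothing else is required. Invariance under permutations of the observations is considered in Sections 5.2 and 6.2.

**Definition 1.** The breakdown point is

$$\varepsilon^*(\hat\theta,Z)=\frac1N\min\{M\ge0;\ \hat\theta(\mathcal Z_M(Z))\text{ is not a bounded subset of }\Theta\},$$

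with $\min\emptyset=\infty$. Its maximum over all equivariant estimators is denoted by $\varepsilon_{\max}(Z)$.

In this notation, the quantity in (1) is the largest number of observations fixed by an element of

$$\mathcal G_1=\{g\in\mathcal G;\ \lim_{t\to\infty}\inf_\theta d(\theta,h_{g^t}(\theta))=\infty\}.$$

## 3 A General Upper Bound

The proof of (1) glues a contaminated sample from two transformed copies of $Z$. Rousseeuw (2005) phrases a variant of this argument through the intersection of a ball with its image. Here any number of copies is glued.

**Definition 2.** A *system* is a tuple $(I_0,\dots,I_k)$ of subsets of $[N]$. Transformations $g_0,\dots,g_k$ *fit* the system at $Z$ if

$$g_i(z_n)=g_j(z_n)\quad\text{for all } i,j \text{ and } n\in I_i\cap I_j .$$

The system is *separable* if for every bounded $U\subset\Theta$ there are fitting transformations with $\bigcap_j h_{g_j}(U)=\emptyset$. Let $M_k(Z)$ be the smallest $M$ for which there is a separable system of $k+1$ sets, each with at least $N-M$ elements.

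**Lemma 1.** *If $(I_0,\dots,I_k)$ is separable and $\hat\theta$ is equivariant, then for some $j$ the values of $\hat\theta$ at the samples agreeing with $Z$ on $I_j$ do not form a bounded subset of $\Theta$.*

*Proof.* Suppose that for all $j$ these values lie in a bounded set $U$. Given fitting transformations, there is a sample $W$ with $w_n=g_j(z_n)$ for all $j$ and $n\in I_j$. Then $g_j^{-1}W$ agrees with $Z$ on $I_j$, so $\hat\theta(W)\in h_{g_j}(U)$ for all $j$. Thus the system is not separable. □

**Theorem 1.** *For every sample $Z$ and every $k\ge1$,*

$$N\varepsilon_{\max}(Z)\le M_k(Z)\le\dots\le M_1(Z).$$

*If for every bounded $U$ some $g$ fixes all points of $Z_S$ and satisfies $U\cap h_g(U)=\emptyset$, then*

$$M_1(Z)\le\lfloor (N-|S|+1)/2\rfloor. \tag{2}$$

*In particular, $M_1(Z)/N$ is at most (1) whenever $\mathcal G_1\neq\emptyset$.*

*Proof.* The first inequality follows from Lemma 1. Repeating a set preserves separability, which gives the monotonicity. For (2), split $[N]\setminus S$ as evenly as possible and add $S$ to both parts. The identity and $g$ fit the resulting pair of sets. Finally, if $g\in\mathcal G_1$, then $U\cap h_{g^t}(U)=\emptyset$ as soon as $\inf_\theta d(\theta,h_{g^t}(\theta))$ exceeds the diameter of $U$. □

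## 4 Example: Multivariate Regression

Consider $y_n=B^\top x_n+e_n$ with $x_n\in\mathbb R^r$ and $y_n\in\mathbb R^p$. Put $D=r+p$ and regard $z_n=(x_n,y_n)$ as a column vector in $\mathbb R^D$. The matrices with rows $x_n^\top$, $y_n^\top$, $z_n^\top$ are $X$, $Y$, $Z$. The group consists of the maps

$$g_{A,B}(x,y)=(x,\,Ay+B^\top x),\qquad A\in\mathbb R^{p\times p}\text{ regular},\quad B\in\mathbb R^{r\times p}.$$

In this section the parameter is $\theta=B^\top l\in\mathbb R^p$ for a fixed vector $l\ne0$, with the Euclidean metric. General aspects $LB$ are reduced to this case in Section 6. With $F=(B^\top,A)\in\mathbb R^{p\times D}$, the two actions are

$$g(z)=(x,Fz),\qquad h_g(\theta)=F(l,\theta).$$

### 4.1 Arbitrary samples

**Definition 3.** For a system $(I_0,\dots,I_k)$ let

$$\mathcal A=\{a=(a_0,\dots,a_k)\in(\mathbb R^D)^{k+1};\ a_i^\top z_n=a_j^\top z_n\text{ for all }i,j\text{ and }n\in I_i\cap I_j\}.$$

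The *core* of the system is the subspace

$$C=\{u\in\mathbb R^D;\ a_0^\top u=\dots=a_k^\top u\text{ for all }a\in\mathcal A\}.$$

The system *identifies* $l$ if $C$ contains a vector of the form $(l,y)$.

The core is found by solving linear equations. It contains $z_n$ for all $n\in\bigcap_jI_j$. For one set it is $\mathbb R^D$. For two sets it is the span of $Z_{I_0\cap I_1}$, so the condition reduces to the usual identifiability at $I_0\cap I_1$. For more sets, the core can contain points which are not spanned by the common observations.

If the system does not identify $l$, there is $\beta\in\mathbb R^r$ with $\beta^\top l=1$ and $(\beta,0)\perp C$. Now $C^\perp$ is the sum of the subspaces $\{a_0-a_j;\ a\in\mathcal A\}$, $j=1,\dots,k$. Hence there are $a^1,\dots,a^k\in\mathcal A$ with

$$\sum_{j=1}^k(a_0^j-a_j^j)=(\beta,0),\qquad \beta^\top l=1. \tag{3}$$

**Theorem 2.** *Let $Z$ be any sample and $1\le k\le p$. A system $(I_0,\dots,I_k)$ is separable if and only if it does not identify $l$.*

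*Proof.* Transformations with matrices $F_0,\dots,F_k$ fit if and only if, for each $t$, their $t$-th rows form an element of $\mathcal A$. If $(l,y)\in C$, then all $F_j(l,y)$ coincide for fitting transformations. So $U=\{y\}$ shows that the system is not separable.

Otherwise (3) holds. Constant tuples belong to $\mathcal A$, so after subtracting them we may assume $a_j^j=0$ for all $j$. Let $F_i$ have the rows $a_i^1,\dots,a_i^k$, followed by $p-k$ zero rows. For all sufficiently small $\eta>0$, the matrices $F_i+\eta(0,\mathrm I_p)$ have regular right blocks. They therefore define fitting transformations $g_i$.

Let $U\subset[-R,R]^p$ and suppose $v\in\bigcap_ih_{g_i}(U)$. For $j=1,\dots,k$, the $j$-th row of $F_j$ vanishes, so $|v_j|\le\eta R$. The rows of $F_0$ sum to $(\beta,0)$, so $|v_1+\dots+v_k-1|\le k\eta R$. This is impossible if $2k\eta R<1$. □

### 4.2 Arbitrary designs and almost all responses

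Assume $\operatorname{rank}X=r$ and $N\ge D$. The nonidentifiability parameter $\mathcal N=\mathcal N_l(X)$ of Müller (1995) is the largest size of a set $T$ with $l\notin\operatorname{span}\{x_n;\ n\in T\}$. Every such $T$ satisfies

$$|T|+r-1-\operatorname{rank}X_T\le\mathcal N. \tag{4}$$

To see this, choose further regressors which form a basis of $\mathbb R^r$ modulo the span, omit one at which $l$ has a nonzero coefficient, and add the others to $T$.

Put $c=N-D\ge0$ and $e=D-\mathcal N$. By (4) with $T=\emptyset$, we have $e\le p+1$. Define

$$\mu_k=\left\lceil\frac{kc+\lceil e/k\rceil}{k+1}\right\rceil,\qquad \mu(\mathcal N)=\min_{1\le k\le p}\mu_k .$$

Then $\mu_1=\lfloor(N-\mathcal N+1)/2\rfloor$, so $\mu_1/N$ is the bound given by Theorems 1 and 2 of Müller (2013). The identity

$$\frac{kc+e/k}{k+1}-\frac{c+e}2=\frac{k-1}{2(k+1)}\Big(c-\frac{k+2}{k}\,e\Big)$$

and the estimate $\mu_2\le(4c+e+5)/6$ give

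$$\mu(\mathcal N)=\mu_1\ \text{ if }c\ge2e,\qquad \mu(\mathcal N)<\mu_1\ \text{ if }p\ge2\text{ and }c<2e-5. \tag{5}$$

The responses are said to be *in general position* if

$$\operatorname{rank}Z_S=\min\{|S|,\ \operatorname{rank}X_S+p\}\quad\text{for all }S\subset[N]. \tag{6}$$

The right side is the largest rank possible for the given $X$. Hence (6) holds for all $Y$ outside the zero set of a nonzero polynomial.

Two lemmas are needed. The second is a standard device, used for example in the theory of generic rigidity (Connelly 2005).

**Lemma 2.** *Let $k\ge1$. Suppose that for each $j$ the set $O_j\subset I_j$ contains all indices which $I_j$ shares with the other sets, and that $Z_{O_j}$ is linearly independent. Then the core is spanned by the $z_n$ with $n\in\bigcap_jO_j$.*

*Proof.* Let $u\in C$. A tuple whose only nonzero component is $a_j$, with $a_j\perp Z_{O_j}$, lies in $\mathcal A$. Hence $u=\sum_n\alpha_{jn}z_n$ with $\alpha_{jn}=0$ for $n\notin O_j$. For any $v\in\mathbb R^N$, there is $a\in\mathcal A$ with $a_j^\top z_n=v_n$ for all $j$ and $n\in O_j$. Thus $\sum_n\alpha_{jn}v_n=a_j^\top u$ does not depend on $j$. So $\alpha_{jn}$ does not depend on $j$, and it vanishes outside $\bigcap_jO_j$. □

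**Lemma 3.** *Let the entries of a matrix $\Psi(Y)$ be polynomials in $Y$. Outside the zero set of a nonzero polynomial, $\Psi(Y)v=0$ and $w^\top\Psi(Y)=0$ imply $w^\top\partial\Psi(Y)\,v=0$ for every first partial derivative $\partial$.*

*Proof.* Take a minor of maximal order which does not vanish identically. Where it is nonzero, the rank is locally constant, and by Cramer's rule $v$ extends locally to a smooth solution of $\Psi v=0$. Differentiate this equation and multiply by $w^\top$. □

**Theorem 3.** *Let $\operatorname{rank}X=r$ and $N\ge r+p$.*

*(a) If (6) holds, then $M_p(Z)\le\mu(\mathcal N)$.*

*(b) For all $Y$ outside the zero set of a nonzero polynomial, $M_p(Z)=\mu(\mathcal N)$.*

*Proof of (a).* Let $T$ be a set of size $\mathcal N$ whose regressors do not span $l$. By Theorem 2, a system of at most $p+1$ sets is separable if its core is spanned by $Z_T$. Two sets meeting in $T$ give $M_p(Z)\le\mu_1$. By (5), this settles the case $e\le0$.

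Let $e\ge1$. By (4) and the maximality of $T$, the matrix $X_T$ has rank $r-1$, and any further regressor raises the rank to $r$. So by (6), $Z_S$ is linearly independent whenever $T\subset S$ and $|S|=D$, and hence also whenever $T\subset S$ and $|S|\le D$. There are $c+e$ indices outside $T$. Fix $k\le p$ and put $q=\lceil e/k\rceil$.

Suppose $q\le c$. Choose $K\subset[N]\setminus T$ with $|K|=e+q\le(k+1)q$, and cover $K$ by subsets $S_0,\dots,S_k$ of size $q$. The sets $O_j=T\cup(K\setminus S_j)$ have size $D$ and intersection $T$. From the remaining $c-q$ indices choose disjoint sets $P_0,\dots,P_k$ of size $\lfloor(c-q)/(k+1)\rfloor$. Then $I_j=O_j\cup P_j$ has $N-\mu_k$ elements, and Lemma 2 gives $M_p(Z)\le\mu_k$.

Suppose $q>c$, so that $\mu_k\ge c+1$. Since $c+1\le c+e\le(p+1)(c+1)$, the set $[N]\setminus T$ can be covered by $p+1$ subsets of size $c+1$. Their complements in $[N]$ have size $D-1$ and intersection $T$. Lemma 2 with $O_j=I_j$ gives $M_p(Z)\le c+1\le\mu_k$.

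*Proof of (b).* For a system $(I_0,\dots,I_k)$, let $\Gamma$ be the space of arrays $\gamma=(\gamma_{in})$, $0\le i\le k$, $n\in[N]$, with

$$\gamma_{in}=0\text{ for }n\notin I_i,\qquad\sum_i\gamma_{in}=0\text{ for all }n .$$

Its dimension is $\sum_i|I_i|-|\bigcup_iI_i|$. Define $\Phi:\Gamma\to(\mathbb R^D)^{k+1}$ by $(\Phi\gamma)_i=\sum_n\gamma_{in}z_n$. Then $\mathcal A=(\operatorname{im}\Phi)^\perp$.

Let $E_ju$ be the tuple with $u$ in place $0$, with $-u$ in place $j$, and with zeros elsewhere. Then $u\in C$ if and only if $E_ju\in\operatorname{im}\Phi$ for $j=1,\dots,k$. Define also

$$\Psi(\gamma^1,\dots,\gamma^k,v)=\big(\Phi\gamma^j-E_j(0,v)\big)_{j=1}^k\qquad\text{on }\Gamma^k\times\mathbb R^p .$$

There are finitely many systems with $k\le p$. So we may assume that (6) holds and that the conclusion of Lemma 3 holds for all their maps $\Phi$ and $\Psi$.

Let $M=M_p(Z)$. Among the systems with all $|I_j|\ge N-M$ which do not identify $l$, take one with $k$ minimal. Then $1\le k\le p$ by Theorem 2. We show $M\ge\mu_k$.

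Put $T=\bigcap_jI_j$. As the points of $Z_T$ lie in $C$, the regressors in $T$ do not span $l$. For $k=1$ this gives $N-2M\le|T|\le\mathcal N$, so $M\ge\mu_1$. Assume now $k\ge2$.

By minimality, the system identifies $l$ after any one set $I_i$ is deleted. So for each $i$ there is a vector $u_i\in\{l\}\times\mathbb R^p$ such that, for every $a\in\mathcal A$, the numbers $a_j^\top u_i$ with $j\ne i$ have a common value $m_i(a)$. Consequently

$$\Big(\sum_j\gamma_{jn}a_j\Big)^{\!\top}u_i=\gamma_{in}\big(a_i^\top u_i-m_i(a)\big)\qquad(\gamma\in\Gamma,\ a\in\mathcal A). \tag{7}$$

Let $V_n$ be the span of all vectors $\sum_j\gamma_{jn}a_j$ with $\gamma\in\Gamma$ and $a\in\mathcal A$. If $n\notin T$, there is $i$ with $n\notin I_i$, and (7) shows $V_n\perp u_i$. Hence

$$n\notin T\ \text{ and }\ (b,0)\in V_n\quad\Longrightarrow\quad b^\top l=0. \tag{8}$$

*Step 1: $Z_T$ is linearly independent.* Otherwise (6) gives $\operatorname{rank}Z_T=\operatorname{rank}X_T+p$, so the span of $Z_T$ contains $\{0\}\times\mathbb R^p$. By minimality each pair $(I_0,I_j)$ identifies $l$. So the span of $Z_{I_0\cap I_j}$ contains some $(l,y)$, and therefore also $(l,0)$. Then $(l,0)\in C$, a contradiction.

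*Step 2: $\Phi$ is injective.* Let $\Phi\gamma=0$, $a\in\mathcal A$ and $n\notin T$. Apply Lemma 3 to $\Phi$, differentiating with respect to the components of $y_n$. It shows that $\sum_j\gamma_{jn}a_j$ has the form $(b,0)$. By (8), the left side of (7) then vanishes for every $i$.

If $\gamma_{in}\neq0$ for some $i$, it follows that $a_i^\top u_i=m_i(a)$ for all $a\in\mathcal A$. This means $u_i\in C$, a contradiction. So $\gamma_{in}=0$ for all $n\notin T$, and Step 1 gives $\gamma=0$.

*Step 3: every $u=(0,v)\in C$ lies in the span of $Z_T$.* Choose $\gamma^j$ with $\Phi\gamma^j=E_ju$, and choose $a^j$ and $\beta$ as in (3). Then $(\gamma^1,\dots,\gamma^k,v)$ lies in the kernel of $\Psi$. By (3), $(a^1,\dots,a^k)$ is orthogonal to the image of $\Psi$. Lemma 3, applied to $\Psi$, shows that for each $n$

$$\sum_{j=1}^k\sum_{i=0}^k\gamma^j_{in}a^j_i=(b_n,0)$$

for some $b_n\in\mathbb R^r$. Therefore

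$$\sum_nz_n(b_n,0)^\top=\sum_{j,i}(\Phi\gamma^j)_i\,(a_i^j)^\top=u\sum_j(a_0^j-a_j^j)^\top=u\,(\beta,0)^\top .$$

Applying these matrices to $(l,0)$ gives $u=\sum_n(b_n^\top l)z_n$. By (8), only the terms with $n\in T$ can be nonzero.

*Step 4: counting dimensions.* By Step 2,

$$\dim\mathcal A=(k+1)D-\dim\Gamma\le(k+1)D-(k+1)(N-M)+N=D+q,$$

where now $q=(k+1)M-kc$. So the tuples in $\mathcal A$ with $a_0=0$ form a space of dimension at most $q$. The core is defined by $k$ equations for each basis element of this space. Hence $\dim C\ge D-kq$.

On the other hand, the $x$-parts of the vectors in $C$ form a proper subspace of $\mathbb R^r$. By Step 3, the vectors in $C$ with zero $x$-part form a space of dimension at most $|T|-\operatorname{rank}X_T$. With (4),

$$\dim C\le r-1+|T|-\operatorname{rank}X_T\le\mathcal N .$$

Thus $kq\ge e$. Since $q$ is an integer, $(k+1)M\ge kc+\lceil e/k\rceil$, that is, $M\ge\mu_k$. □

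The leading term $kc/(k+1)$ of $\mu_k$ also occurs in the generalized Singleton bound for list decoding (Shangguan and Tamo 2020, Brakensiek et al. 2023). That theory suggested looking at generic intersections of subspaces, but none of its results is used.

## 5 General Lower Bounds

### 5.1 Affine actions

Helly's theorem states that a family of compact convex sets in $\mathbb R^m$ has a common point if every $m+1$ of them do. It is the classical source of the lower bound for the halfspace median, see Donoho and Gasko (1992). Here it yields the converse of Theorem 1.

**Theorem 4.** *If $\Theta=\mathbb R^m$ with the Euclidean metric and all $h_g$ are affine, then $\varepsilon_{\max}(Z)=M_m(Z)/N$ for every sample $Z$.*

*Proof.* Let $0\le M<M_m(Z)$. None of the finitely many systems of $m+1$ sets of size at least $N-M$ is separable. So there is a closed ball $U$ such that $\bigcap_jh_{g_j}(U)\neq\emptyset$ whenever $g_0,\dots,g_m$ fit one of them. For a sample $W$ put

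$$G(W)=\{g;\ g^{-1}W\in\mathcal Z_M(Z)\},\qquad K(W)=\bigcap_{g\in G(W)}h_g(U).$$

Any $g_0,\dots,g_m\in G(W)$ fit the sets $I_j=\{n;\ w_n=g_j(z_n)\}$, which have size at least $N-M$. So if $G(W)\ne\emptyset$, then $K(W)$ is compact, convex and, by Helly's theorem, nonempty. Let $\hat\theta(W)$ be its centroid with respect to Lebesgue measure on its affine hull. On the invariant set where $G(W)=\emptyset$, use any equivariant estimator.

We have $G(gW)=gG(W)$, and centroids commute with affine bijections. Hence $\hat\theta$ is equivariant. For $W\in\mathcal Z_M(Z)$ the identity lies in $G(W)$, so $\hat\theta(W)\in U$. Thus $\varepsilon^*(\hat\theta,Z)>M/N$. Theorem 1 gives the opposite bound. □

### 5.2 Actions by similarities

Let $(\Theta,d)$ be a Hadamard space, that is, a complete CAT(0) space. Every nonempty bounded subset then has a unique *circumcenter*, the center of the smallest closed ball containing it (Bridson and Haefliger 1999, Proposition II.2.7). Suppose that each $h_g$ multiplies all distances by a constant $\rho_g>0$, and that the maps $h_g$ have no common fixed point.

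**Definition 4.** A subsample is *determining* if the maps $h_g$, for the transformations $g$ fixing each of its points, have a common fixed point. Let $\Delta^*(Z)$ be the largest size of a subsample of $Z$ which is not determining.

The idea of describing $\Delta$ by the sets on which no equivariant estimate can be defined appears in the rejoinder of Davies and Gather (2005). The estimator below selects a subsample of smallest spread, a principle familiar from Rousseeuw (1985).

**Theorem 5.** *Under these assumptions, there is one equivariant and permutation invariant estimator $\hat\theta$ such that, for all samples $Z$,*

$$\varepsilon^*(\hat\theta,Z)=\varepsilon_{\max}(Z)=\frac{M_1(Z)}N=\frac1N\left\lfloor\frac{N-\Delta^*(Z)+1}2\right\rfloor.$$

*Proof. Upper bound.* Let $H$ be the group fixing each point of a subsample which is not determining. It suffices to find $\theta$ and $f_t\in H$ with $\rho_{f_t}$ constant and $d(\theta,h_{f_t}(\theta))\to\infty$. Indeed, every ball around $\theta$ is then disjoint from its image for large $t$, and (2) applies.

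If $H$ acts by isometries, its orbits are unbounded, because the circumcenter of a bounded orbit would be a fixed point. Otherwise take $g\in H$ with $\rho_g>1$. The contraction $h_g^{-1}$ has a fixed point $\theta$, and some $f\in H$ moves $\theta$. Then $f_t=g^tfg^{-t}$ satisfies $\rho_{f_t}=\rho_f$ and $d(\theta,h_{f_t}(\theta))=\rho_g^t\,d(\theta,h_f(\theta))\to\infty$.

*A preliminary estimator.* Regard subsamples as multisets. From each orbit of determining multisets choose a representative $V$. Its pointwise stabilizer has a fixed point $\theta$ and has finite index in $H_V=\{g;\ gV=V\}$. So the $H_V$-orbit of $\theta$ is finite, and its circumcenter $\theta_V$ is fixed by $H_V$. Hence $\tau(gV)=h_g(\theta_V)$ is well defined and equivariant. Put $\tau=\infty$ at all other multisets.

*The estimator.* Call $I\subset[N]$ *admissible* for a sample $W$ if $W_S$ is determining for all $S\subset I$ with $|S|\ge2|I|-N$. This includes $S=I$. For admissible $I$ let

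$$\kappa(I)=\operatorname{diam}\{\tau(W_S);\ S\subset I,\ W_S\text{ determining}\}.$$

Let $\hat\theta(W)$ be the circumcenter of the points $\tau(W_I)$, where $I$ runs through the admissible sets with minimal $\kappa$. If no set is admissible, then $W$ itself is not determining, and we put $\hat\theta(W)=\infty$. A transformation $g$ preserves admissibility and multiplies every $\kappa(I)$ by $\rho_g$. So $\hat\theta$ is equivariant. It is permutation invariant by construction.

*Lower bound.* Let $N-2M>\Delta^*(Z)$ and $W\in\mathcal Z_M(Z)$. Let $\kappa_0$ be the diameter of the finite set $\{\tau(Z_S);\ Z_S\text{ determining}\}$, which contains $\tau(Z)$. A set $J$ of $N-M$ unchanged indices is admissible for $W$, and $\kappa(J)\le\kappa_0$.

Let $I$ be any minimizer and $S=I\cap J$. Then $|S|\ge2\min\{|I|,|J|\}-N$. As both sets are admissible, $W_S=Z_S$ is determining. Hence

$$d(\tau(W_I),\tau(Z))\le d(\tau(W_I),\tau(W_S))+d(\tau(Z_S),\tau(Z))\le2\kappa_0 .$$

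The circumcenter of these points lies within $4\kappa_0$ of $\tau(Z)$, so $M$ replacements do not cause breakdown. This covers every $M<\lfloor(N-\Delta^*(Z)+1)/2\rfloor$. □

## 6 Example: Regression, Location and Scatter

### 6.1 Multivariate regression

Consider a linear aspect $\Lambda=LB$ with $L\ne0$, and the full group of Section 4. Let $\mathcal N_L(X)$ be the maximum of $\mathcal N_l(X)$ over the nonzero rows $l^\top$ of $L$. This is the parameter $\mathcal N_\lambda(X)$ of Müller (2013).

**Theorem 6.** *For scatter and translation equivariant estimation of $LB$, the following holds.*

*(a) At every sample $Z$, the number $N\varepsilon_{\max}(Z)$ is the smallest $M$ such that some system of $p+1$ sets of size at least $N-M$ fails to identify some row of $L$.*

*(b) Let $\operatorname{rank}X=r$ and $N\ge r+p$. Then*

$$\varepsilon_{\max}(Z)\le\frac1N\min_{1\le k\le p}\left\lceil\frac{k(N-r-p)+\lceil (r+p-\mathcal N_L(X))/k\rceil}{k+1}\right\rceil$$

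*whenever the responses are in general position. Equality holds for all $Y$ in an open set whose complement has Lebesgue measure zero.*

*Proof.* The group acts on each row of $\Lambda$ separately. An equivariant estimator of $\Lambda$ gives one for each row. Conversely, equivariant estimators of the rows can be stacked, with zero rows estimated by zero and with value $\infty$ if some row has this value. So $\varepsilon_{\max}(Z)$ is the minimum of the values for the nonzero rows. For one row the value is $M_p(Z)/N$ by Theorem 4. Now apply Theorems 2 and 3, noting that $\mu(\mathcal N)$ is nonincreasing in $\mathcal N$. □

By (5), Müller's bound is exact for almost all responses if $N+2\mathcal N_L(X)\ge3(r+p)$. If $p\ge2$ and $N+2\mathcal N_L(X)<3(r+p)-5$, it is attained at no sample with responses in general position.

#### 6.1.1 Location model

Here $r=1$, $x_n=1$, $l=1$ and $\mathcal N=0$, and (6) is the usual general position. The value $\lfloor(N+1)/2\rfloor/N$ is attainable at almost every sample if $N\ge3p+3$. For $p\ge2$ and $p<N\le3p-3$, it is attainable at no sample in general position. The table gives numbers of replaced observations for $p=59$.

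| $N$ | 70 | 90 | 120 | 150 | 180 |
|---|---|---|---|---|---|
| $\lfloor(N+1)/2\rfloor$, from (1) | 35 | 45 | 60 | 75 | 90 |
| $N\varepsilon_{\max}(Z)$ for almost all $Z$ | 10 | 27 | 50 | 70 | 90 |
| $\lfloor(N-p+1)/2\rfloor$, usual estimators | 6 | 16 | 31 | 46 | 61 |

The estimator in Theorem 4 depends on $Z$, unlike the one in Theorem 5. The next result shows that this dependence cannot be removed, even approximately.

**Theorem 7.** *Consider bivariate location with $N=3\nu$ and $\nu\ge3$. There are samples $Z^0,Z^1,Z^2$ with $\varepsilon_{\max}(Z^j)\ge\lfloor(N-1)/2\rfloor/N$ for each $j$, such that every equivariant estimator has breakdown point at most $1/3$ at one of them.*

*Proof.* Let $Z$ consist of the three columns of the grid $\{0,1,2\}\times\{1,\dots,\nu\}$. Let $I_j$ index the points outside column $j$. The vectors $a_0=0$, $a_1=(-2,1,0)$, $a_2=(-2,2,0)$ form an element of $\mathcal A$. So every vector in the core has $x=0$, and the system is separable by Theorem 2.

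Obtain $Z^j$ by moving the points of column $j$ to distinct new positions, such that the two remaining columns lie on the only lines containing three points. Samples agreeing with $Z$ on $I_j$ belong to $\mathcal Z_\nu(Z^j)$. So Lemma 1 gives the second assertion.

Now consider at $Z^j$ three sets of size at least $N-M$, where $N-2M\ge3$. Each pairwise intersection has at least three points. It therefore spans $\mathbb R^3$ or one of the two planes spanned by the remaining columns. Two of the three spans thus contain the same one of these planes. Then $a_0,a_1,a_2$ agree on this plane for all $a\in\mathcal A$. So the plane lies in the core, and the system identifies $l$. Theorem 6(a) gives the first assertion. □

### 6.2 Permutation invariant estimators

The characterization in Theorem 6(a) has a version for permutation invariant estimators. A *permuted system* attaches a permutation $\pi_j$ of $[N]$ to each set $I_j$. The equations for $n\in I_i\cap I_j$ in Definitions 2 and 3 become

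$$g_i(z_{\pi_i(n)})=g_j(z_{\pi_j(n)})\qquad\text{and}\qquad a_i^\top z_{\pi_i(n)}=a_j^\top z_{\pi_j(n)} .$$

**Theorem 8.** *At every sample $Z$, the highest breakdown point of a permutation invariant, scatter and translation equivariant estimator of $B^\top l$ is $M/N$. Here $M$ is the smallest number for which some permuted system of $p+1$ sets of size at least $N-M$ has both of the following properties.*

*(i) Some transformations fit the system.*

*(ii) There are no $u_0,\dots,u_p\in\{l\}\times\mathbb R^p$ with $a_0^\top u_0=\dots=a_p^\top u_p$ for all $a\in\mathcal A$.*

*Proof.* In the proof of Lemma 1, put $w_n=g_j(z_{\pi_j(n)})$. Then $g_j^{-1}W$ is a rearrangement of a member of $\mathcal Z_M(Z)$. In the proof of Theorem 4, let $G(W)$ consist of all $g$ for which $g^{-1}W$ is such a rearrangement, and use a permutation invariant estimator where $G(W)=\emptyset$. With these changes, the two proofs show that the highest breakdown point is given by the separable permuted systems. It remains to show that separability is equivalent to (i) and (ii).

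Property (i) is clearly necessary. If (ii) fails, the $y$-parts of $u_0,\dots,u_p$ form a bounded set whose images under fitting transformations always meet.

Assume (i) and (ii). Since the linear equations in (ii) are inconsistent, there are $a^1,\dots,a^p\in\mathcal A$ with

$$\sum_{j=1}^p\big((a_0^j)^\top u_0-(a_j^j)^\top u_j\big)=1\quad\text{for all }u_0,\dots,u_p\in\{l\}\times\mathbb R^p .$$

In particular, $a_j^j$ has zero $y$-part. By (i), glued observations have equal regressors, so the constant tuple $(a_j^j,\dots,a_j^j)$ lies in $\mathcal A$. Subtracting it from $a^j$ leaves the sum unchanged, so we may assume $a_j^j=0$.

Define $F_i$ as in the proof of Theorem 2, and let $F_i^*$ be the matrices of the transformations in (i). For small $\eta>0$, the matrices $F_i+\eta F_i^*$ have regular right blocks and fit. A common point $v$ of the images of a fixed bounded set would satisfy $v_j=O(\eta)$ for all $j$ and $\sum_jv_j=1+O(\eta)$. This is impossible for small $\eta$. □

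For this smaller class of estimators, the closed formula of Theorem 6(b) is proved here only as an upper bound.

### 6.3 Scatter, and regression with scale equivariance

Let $\mathcal E(Z)$ be the largest number of observations satisfying a common relation $a^\top y_n=b^\top x_n$ with $a\ne0$. On the positive definite matrices use the metric

$$d(\Sigma_1,\Sigma_2)=\Big(\sum_i\log^2\lambda_i(\Sigma_1\Sigma_2^{-1})\Big)^{1/2},$$

where the $\lambda_i$ are the eigenvalues. This gives a Hadamard space (Bridson and Haefliger 1999, Chapter II.10), on which $h_g(\Sigma)=A\Sigma A^\top$ is an isometry. Boundedness in this metric implies boundedness in the determinant pseudometric used by Müller (2013).

**Theorem 9.** *In each of the following problems, one permutation invariant equivariant estimator attains the stated highest breakdown point at every sample.*

*(a) For the scatter matrix under the full group, the value is $\lfloor(N-\mathcal E(Z)+1)/2\rfloor/N$.*

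*(b) For $LB$ under the subgroup in which $A$ is a nonzero multiple of an orthogonal matrix, the value is $\lfloor(N-\mathcal N_L(X)+1)/2\rfloor/N$.*

*Proof.* (a) Suppose that $a^\top y_n=b^\top x_n$ on $S$ with $a\neq0$. The map $y\mapsto y+a(a^\top y-b^\top x)$ fixes the points of $Z_S$. It has $\det A=1+\|a\|^2>1$, so it fixes no $\Sigma$. If there is no such relation, the residual cross product matrix of least squares on $Z_S$ is positive definite and equivariant, so $Z_S$ is determining. Hence $\Delta^*(Z)=\mathcal E(Z)$.

(b) The action is by similarities for the Frobenius norm. Suppose $X_S\beta=0$ and $L\beta\ne0$ for some $\beta$. Then $A=\mathrm I_p$ and $B=\beta v^\top$ with $v\neq0$ fix the points of $Z_S$ and shift $\Lambda$. Otherwise the least squares estimate of $\Lambda$ from $Z_S$ is unique and equivariant, so $Z_S$ is determining. Hence $\Delta^*(Z)=\mathcal N_L(X)$.

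In both cases Theorem 5 applies. □

These least squares estimates can serve as $\tau$ in the proof of Theorem 5, which makes both estimators explicit. Part (b) attains the value in Theorem 6 of Müller (2013). For $p=1$, the two estimators together attain the value in her Theorem 8. The trimming constants of those theorems depend on the uncontaminated sample, whereas the present estimators need no such information.

## References

Agulló, J., Croux, C., Van Aelst, S. (2008). The multivariate least-trimmed squares estimator. J. Multivariate Anal. **99**, 311–338.

Brakensiek, J., Gopi, S., Makam, V. (2023). Generic Reed–Solomon codes achieve list-decoding capacity. In: Proc. 55th ACM Symposium on Theory of Computing.

Bridson, M.R., Haefliger, A. (1999). Metric Spaces of Non-Positive Curvature. Springer, Berlin.

Connelly, R. (2005). Generic global rigidity. Discrete Comput. Geom. **33**, 549–563.

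Davies, P.L., Gather, U. (2002). Breakdown and groups. Technical Report 57, SFB 475, University of Dortmund.

Davies, P.L., Gather, U. (2005). Breakdown and groups (with discussion and rejoinder). Ann. Statist. **33**, 977–1035.

Donoho, D.L., Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. Ann. Statist. **20**, 1803–1827.

Mili, L., Coakley, C.W. (1996). Robust estimation in structured linear regression. Ann. Statist. **24**, 2593–2607.

Mizera, I., Müller, Ch.H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. Ann. Statist. **27**, 1164–1177.

Müller, Ch.H. (1995). Breakdown points for designed experiments. J. Statist. Plann. Inference **45**, 413–427.

Müller, Ch.H. (2013). Upper and lower bounds for breakdown points. In: Becker, C., Fried, R., Kuhnt, S. (eds.) Robustness and Complex Data Structures. Springer, Berlin.

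Rousseeuw, P.J. (1985). Multivariate estimation with high breakdown point. In: Grossmann, W., Pflug, G., Vincze, I., Wertz, W. (eds.) Mathematical Statistics and Applications, pp. 283–297. Reidel, Dordrecht.

Rousseeuw, P.J. (2005). Discussion of "Breakdown and groups". Ann. Statist. **33**, 1004–1009.

Shangguan, C., Tamo, I. (2020). Combinatorial list-decoding of Reed–Solomon codes beyond the Johnson radius. In: Proc. 52nd ACM Symposium on Theory of Computing.

Zuo, Y. (2003). Projection-based depth functions and associated medians. Ann. Statist. **31**, 1460–1490.

Zuo, Y. (2004). Projection-based affine equivariant multivariate location estimators with the best possible finite sample breakdown point. Statist. Sinica **14**, 1199–1208.
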